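\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^{n}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\Ind}{\operatorname{Ind}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\PGL}{\mathrm{PGL}}
\newcommand{\PSL}{\mathrm{PSL}}
\newcommand{\PSU}{\mathrm{PSU}}
\newcommand{\PSp}{\mathrm{PSp}}

\title{\bf Proper polyhedral cones invariant under a primitive group and the gap in their Lyapunov rank}
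\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lyapunov rank of a proper cone counts the independent bilinear equations satisfied by its complementary pairs. Jeong and Gowda proved that a proper polyhedral cone in $\Rn$ that is invariant under all coordinate permutations has Lyapunov rank $1$ or $n$. We determine how much of this gap remains when the cone is only required to be invariant under a primitive group of coordinate permutations. For all sufficiently large $n$, we show that the rank is either $1$ or greater than $2^{\sqrt{\log_2 n}}$. For infinitely many $n$, we construct such a cone of rank $(1+o(1))\,2^{\sqrt{\log_2 n}}$. Thus the bound cannot be multiplied by any constant greater than one. Both proofs use the classification of finite simple groups.
\end{abstract}

\section{Introduction}

The optimality conditions of a conic program contain a single equation $\langle x,s\rangle=0$ linking a primal and a dual variable. On the nonnegative orthant, this splits into the $n$ equations $x_is_i=0$, while on many other cones it does not split at all. We are interested in the extent to which symmetry of the cone rules out the possibilities in between.

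Let $K$ be a proper cone in $\Rn$ with dual $K^*$. A matrix $L$ is {\it Lyapunov-like} on $K$ if $\langle Lx,s\rangle=0$ for all orthogonal pairs $x\in K$, $s\in K^*$. The dimension $\beta(K)$ of the space of these matrices is the {\it Lyapunov rank} of $K$. The notion goes back to Rudolf, Noyan, Papp, and Alizadeh \cite{rudolf}. The following results are known.
\begin{itemize}
\item[(1)] $\beta(K)$ is the dimension of the automorphism group of $K$ \cite{gowda-tao}, and $\beta(K)\le (n^2-n+2)/2$ \cite{orlitzky}.
\item[(2)] If $K$ is polyhedral, then $1\le\beta(K)\le n$, and $\beta(K)=1$ exactly when $K$ is irreducible \cite{gowda-tao}.
\item[(3)] If $K$ is polyhedral and invariant under the group $\Sigma_n$ of all permutation matrices, then $\beta(K)$ is $1$ or $n$ \cite{jeong-gowda}.
\end{itemize}
To prove (3), Jeong and Gowda let $\Sigma_n$ act on the irreducible summands of the cone and examine the resulting homomorphism $\Sigma_n\to\Sigma_r$. One may ask how far the gap between $1$ and $n$ extends to subgroups $G$ of $\Sigma_n$. Transitivity yields no gap: if a transitive group preserves a partition of the coordinates into two blocks of size at least three, it preserves a polyhedral cone of rank $2$. The natural hypothesis is that $G$ is {\it primitive}, that is, transitive with no nontrivial invariant partition. A primitive group preserves no nontrivial decomposition of $\Rn$ into coordinate subspaces. The summands of a cone, however, need not span coordinate subspaces.

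In this paper, we find the asymptotic size of the gap for primitive groups. If $n$ is sufficiently large and $Q$ is a proper polyhedral cone invariant under a primitive subgroup of $\Sigma_n$, we show that
\[
\beta(Q)=1\qquad\text{or}\qquad \beta(Q)>2^{\sqrt{\log_2 n}}
\]
(Theorem \ref{lower}). We then construct, for an infinite sequence of dimensions $n$, cones of this kind with
\[
\beta(Q)=(1+o(1))\,2^{\sqrt{\log_2 n}}
\]
(Theorem \ref{upper}). So the gap tends to infinity, but no bound of the form $n^{\varepsilon}$ holds. For doubly transitive groups and for solvable primitive groups, (3) holds without change (Corollary \ref{dichotomy}).

The construction is the main part of the paper. It amounts to inducing a primitive permutation module from a subgroup of very small index. The closest earlier work that we know concerns Wielandt's question of whether a primitive and an imprimitive action can have the same character. F\"orster and Kov\'acs \cite{forster-kovacs} reduced the question to almost simple groups, and examples were found by Guralnick and Saxl \cite{guralnick-saxl} and by Breuer \cite{breuer}. By Theorem \ref{characterization}, any such example with blocks of size at least three yields a cone with $1<\beta(Q)<n$. The mere failure of (3) for primitive groups should therefore be credited to that line of work. Those examples come from groups of bounded Lie rank and from a sporadic group, for which a rank greater than one is always at least a fixed power of $n$. To go below every power, we use the groups $\GL_d(2)$. We do not look for a permutation module to induce. Instead, we produce a virtual character by an induction theorem and then prove that its multiplicities are positive.

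\section{Preliminaries}

Throughout, groups are finite unless they are matrix groups over an infinite field, and logarithms are to base $2$. A {\it proper cone} is a closed convex cone that is pointed and has nonempty interior. We write $K=K_1\oplus\cdots\oplus K_r$ if $K$ is the sum of the nonzero cones $K_i$ and the sum of their spans is direct. A nonzero cone with no such decomposition for $r>1$ is {\it irreducible}.

\begin{proposition}[\cite{hauser-guler}, Theorem 4.3; \cite{gowda-tao}]\label{summands}
A proper cone $K$ is a direct sum of irreducible cones $K_1,\ldots,K_r$, which are unique up to order, and $\beta(K)=\sum_i\beta(K_i)\ge r$. If $K$ is polyhedral, then $\beta(K)=r$.
\end{proposition}

For a subgroup $H$ of $G$ and an $H$-module $W$, the induced module $\Ind_H^GW$ is the direct sum of the translates $gW$, $gH\in G/H$. We write $\R\Delta$ for the permutation module of a $G$-set $\Delta$, and $1_H^G$ for the character of $\R[G/H]$. A group is {\it quasi-elementary} if it has the form $C\rtimes P$, where $P$ is an $\ell$-group for some prime $\ell$ and $C$ is cyclic of order prime to $\ell$.

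We use the classification of finite simple groups, together with the standard information on their orders, automorphisms, and Schur multipliers in \cite[Chapter 5]{KL}. We also need the following results.

\begin{itemize}
\item[(F1)] (Solomon; see \cite[Theorem 8.10]{isaacs}.) The trivial character of a group $M$ is an integer combination of characters $1_E^M$ with $E$ quasi-elementary.

\item[(F2)] (Larsen and Tiep \cite[Theorem A]{larsen-tiep}.) There is an absolute constant $c>0$ such that, for every simple group $S$ of Lie type, irreducible character $\psi$ of $S$, and $g\in S$ with conjugacy class $g^S$,
\[ |\psi(g)|\le\psi(1)^{1-c\log|g^S|/\log|S|}. \]

\item[(F3)] (Landazuri and Seitz \cite{landazuri-seitz}.) Let $S$ be simple of Lie type over $\F_q$, and let $e(S)$ be the least degree of a nontrivial projective representation of $S$ in characteristic zero or prime to $q$. With finitely many exceptions, $e(\PSL_m(q))\ge q^{m-1}-1$ for $m\ge3$. In general, $e(S)\ge c_0q^a$ with an absolute constant $c_0>0$. Here $a=m-1$ for $\PSL_m(q)$ and $\PSU_m(q)$, $a=m/2$ for $\PSp_m(q)$, and $a=m-3$ for orthogonal groups in dimension $m\ge7$. For exceptional groups one may take $a=1$, and $a=4$ if the characteristic is at least $5$ and $S\ne G_2(q)$.

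\item[(F4)] (James \cite[Theorem 7]{james}; Liebeck, see \cite[Proposition 5.4.11]{KL}.) Let $m$ be large, and let $S$ be the alternating group $A_m$ or a simple classical group of dimension $m$ in characteristic $2$. A nontrivial irreducible $\Fb_2S$-module of dimension less than $m^2/5$ is, respectively, the fully deleted permutation module or a twist of the natural module by an automorphism.

\item[(F5)] (Tits; see \cite[(1.6)]{seitz-flag}.) In a simple group of Lie type in characteristic $\ell$, a proper subgroup containing a Sylow $\ell$-subgroup lies in a proper parabolic subgroup.
\end{itemize}

\section{A characterization of the ranks of invariant polyhedral cones}

We begin by turning the problem into one about induced modules.

\begin{theorem}\label{characterization}
Let $G$ be a transitive subgroup of $\Sigma_n$.
\begin{itemize}
\item[(a)] If a $G$-invariant proper cone in $\Rn$ has $r$ irreducible summands, then $\Rn\cong\Ind_H^GW$ for a subgroup $H$ of index $r$ and a real $H$-module $W$ with $\dim W\ne2$.
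\item[(b)] Conversely, given such $H$ and $W$, there is a $G$-invariant proper polyhedral cone in $\Rn$ of Lyapunov rank $r$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By uniqueness, $G$ permutes the summands $Q_1,\ldots,Q_r$. For $0\neq x\in Q_i$, the $G$-fixed vector $\sum_{g\in G}gx$ is nonzero, as the cone is pointed. Different orbits of summands give linearly independent fixed vectors. Since $G$ fixes only the constant vectors, there is a single orbit. Let $H$ be the stabilizer of $Q_1$ and $W=\spn(Q_1)$. Then $\Rn\cong\Ind_H^GW$. Every two-dimensional proper cone is reducible, so $\dim W\ne2$.

(b) By Frobenius reciprocity, $H$ fixes a nonzero $u\in W$. It is enough to find an $H$-invariant irreducible proper polyhedral cone $C$ in $W$, for then $\bigoplus_{gH}gC$ has rank $r$ by Proposition \ref{summands}. If $\dim W=1$, take the ray through $u$.

Suppose $\dim W\ge3$, and write $W=\R u\oplus W_0$ with $W_0$ invariant. Choose a finite $H$-invariant spanning set $Z=-Z$ of $W_0$, and let $C=\cone(u+Z)$. This is an invariant proper polyhedral cone with $u$ in its interior. Assume $C=C_1\oplus C_2$. Then $2u=u_1+u_2$ with unique $u_i\in C_i$, both nonzero. If $u+z$ is an extreme vector, where $z\in Z$, then so is $u-z$. Each of the two lies in $C_1$ or $C_2$, and their sum is $2u$. Hence $u+z\in\{u_1,u_2\}$. So $C$ has at most two extreme rays, contrary to $\dim W\ge3$.
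\end{proof}

\begin{lemma}\label{faithful}
Let $G\le\Sigma_n$ be primitive with point stabilizer $M$. Suppose that $\Rn\cong\Ind_H^GW$ with $H\ne G$, and put $\Delta=G/H$. Then
\begin{itemize}
\item[(a)] $\R\Delta$ is isomorphic to a submodule of $\Rn$;
\item[(b)] $G$ acts faithfully on $\Delta$;
\item[(c)] every element of $M$ fixes a point of $\Delta$;
\item[(d)] $|\Delta|=n$ if $G$ has a nontrivial abelian normal subgroup.
\end{itemize}
\end{lemma}

\begin{proof}
As $W$ contains the trivial module, (a) holds. A nontrivial normal subgroup of $G$ is transitive on the coordinates, so its fixed space in $\Rn$ is a line. By (a), it is also transitive on $\Delta$. This gives (b). If the subgroup is abelian, both of its actions are regular, which gives (d). Finally, an element without a fixed point in $\Delta$ has trace zero on $\Ind_H^GW$, and so fixes no coordinate.
\end{proof}

\begin{corollary}\label{dichotomy}
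Let $G\le\Sigma_n$ be doubly transitive, or primitive with a nontrivial abelian normal subgroup. Then every $G$-invariant proper polyhedral cone in $\Rn$ has Lyapunov rank $1$ or $n$.
\end{corollary}

\begin{proof}
In the first case, $\Rn$ is the sum of the constants and an irreducible module, and we apply Lemma \ref{faithful}(a). In the second, we apply (d).
\end{proof}

\noindent{\bf Remarks.} If a transitive group preserves a partition into $r$ blocks of size at least three, Theorem \ref{characterization}(b) gives a cone of rank $r$. Only the permutation character matters here, which explains the link with Wielandt's question.

\section{Lyapunov rank of a cone invariant under a primitive group}

The lower bound rests on the principle, due to Cameron \cite{cameron} and sharpened by Mar\'oti \cite{maroti}, that a primitive group of degree $r$ has order at most about $r^{\log r}$, unless it is built from an alternating group acting on subsets. We need the following precise version for simple socles.

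\begin{lemma}\label{order}
The following holds for all but finitely many nonabelian simple groups $T$. If a primitive group of degree $s$ has socle $T$, then either $T=A_N$ and the action is on $k$-subsets with $1\le k<N/2$, or $\log|\Aut T|<(\log s)^2$.
\end{lemma}

\begin{proof}
Let $T=A_N$ with $N$ large. If the action is not on subsets, a point stabilizer is transitive on $\{1,\ldots,N\}$. If it is imprimitive, with $b$ blocks of size $a$, then $s=N!/(a!^bb!)\ge(b!)^{a-1}\ge2^{N/4}$. If it is primitive, Bochert's bound \cite[Theorem 3.3B]{DM} gives $s\ge\frac12\lfloor(N+1)/2\rfloor!\ge 2^{N/4}$. In both cases, $\log N!<(\log s)^2$.

If $T$ is of Lie type of bounded rank over $\F_q$, then $|\Aut T|\le q^{O(1)}$, and $s\ge c_0q$ by (F3). The inequality follows for large $q$.

It remains to consider classical groups with natural module $\F_q^m$ and $m$ large; here $q$ is a square in the unitary case. We use the minimal permutation degrees in \cite[Table 5.2.A]{KL}. If $T$ is not linear, then $s\ge q^{m-2}$ and $|\Aut T|\le q^{m^2/2+m}$, which suffices. If $T=\PSL_m(q)$ with $q\ge3$, then $s\ge q^{m-1}$ and $|\Aut T|\le q^{m^2}$, while $(m-1)^2\log q>m^2$. Finally, if $T=\GL_m(2)$, then
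\[ |\Aut T|=2|T|\le\tfrac34\,2^{m^2}\quad\text{and}\quad(\log s)^2\ge(\log(2^m-1))^2=m^2-o(1).\qedhere \]
\end{proof}

\begin{theorem}\label{lower}
There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, let $G\le\Sigma_n$ be primitive, and let $Q$ be a $G$-invariant proper polyhedral cone in $\Rn$. Then either
\begin{itemize}
\item[(a)] $Q$ is irreducible and $\beta(Q)=1$, or
\item[(b)] $Q$ is reducible and $\beta(Q)>2^{\sqrt{\log n}}$.
\end{itemize}
The bound in (b) holds for every reducible $G$-invariant proper cone, polyhedral or not.
\end{theorem}

\begin{proof}
Part (a) is in Proposition \ref{summands}. Let $Q$ be reducible. By Theorem \ref{characterization}, $\Rn$ is induced from a proper subgroup $H$ of index at most $\beta(Q)$. Inducing in stages, we may take $H$ to be maximal. By Lemma \ref{faithful}, $G$ is then a primitive permutation group on $\Delta=G/H$. Put $r=|\Delta|$ and $\rho=\log r$. As $n\le|G|\le r!$, the number $\rho$ is large when $n$ is. We must show that $\log n<\rho^2$.

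This is clear if $n\le r$. So, by Lemma \ref{faithful}(d), we may assume that the socle of $G$ is $T^t$ with $T$ nonabelian simple. Then $G$ embeds in $\Aut T\wr\Sigma_t$, and
\begin{equation}\label{size}
\log n\le\log|G|\le t\log|\Aut T|+t\log t.
\end{equation}
The O'Nan--Scott theorem \cite[Theorem 4.1A]{DM}, applied to $\Delta$, leaves two cases. In both of them, $t\le\rho$.

\medskip
\noindent{\bf Case 1.} {\it $r\ge|T|^{t/2}$.} Since $T$ is generated by two elements, $|\Aut T|\le|T|^2$. By \eqref{size}, $\log n\le4\rho+\rho\log\rho<\rho^2$.

\medskip
\noindent{\bf Case 2.} {\it $\Delta=\Gamma^t$ and $G\le G_0\wr\Sigma_t$ in product action, where $t\ge1$, $G_0$ is primitive on $\Gamma$ with socle $T$, and $G$ is transitive on the $t$ factors.}

If $|T|$ is bounded, \eqref{size} gives $\log n=O(\rho\log\rho)$. If $\log|\Aut T|<(\log|\Gamma|)^2$, it gives
\[ \log n<\rho^2/t+t\log t\le\rho^2. \]
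By Lemma \ref{order}, we are left with $T=A_N$, $N\ge8$, where $\Gamma$ consists of the $k$-subsets of $\{1,\ldots,N\}$ and $1\le k<N/2$.

\smallskip
\noindent{\it Claim:} In this situation, $n\le r$.

The group $G\le\Sigma_N\wr\Sigma_t$ acts transitively on the disjoint union $\Lambda$ of $t$ copies of $\{1,\ldots,N\}$. A point of $\Delta$ is a subset of $\Lambda$, and taking indicator functions defines a $G$-map $\R\Delta\to\R\Lambda$ whose image contains nonconstant vectors. By Lemma \ref{faithful}(a), $\Rn$ and $\R\Lambda$ have a common nontrivial irreducible constituent. Thus $\dim\Hom_G(\Rn,\R\Lambda)\ge2$, and the stabilizer $M$ of a coordinate has at least two orbits on $\Lambda$.

Since $G=MT^t$, the group $M$ permutes the $t$ copies transitively. A smallest $M$-orbit $O$ therefore meets each copy in the same number $j$ of points, where $1\le j\le N/2$. By maximality, $M$ is the full stabilizer of $O$ in $G$. Hence $n=\binom Nj^t$, and it suffices to show that $j\le k$.

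Suppose $j>k$. If $N$ is even, consider the cycle type $(j,N-j)$. If $N$ is odd, consider $(j,a,N-j-a)$, choosing $a\in\{1,2,3\}$ so that neither of the last two parts is $k$. A permutation of this type is even and fixes no $k$-subset. Place one in the first factor of $T^t$, with its $j$-cycle on the points of $O$ in the first copy. The resulting element lies in $M$ and has no fixed point in $\Delta$. This contradicts Lemma \ref{faithful}(c), proving the claim and the theorem.
\end{proof}

\noindent{\bf Remarks.} The characterization of reducible cones in \cite[Theorem 3.1]{jeong-gowda} allows cones with empty interior. Our bound on the number of summands does not extend to these. Indeed, let $N=2j+1$, and let $\Sigma_N$ act primitively on the $n=\binom Nj$ subsets of size $j$. The $N$ indicator functions of the families $\{J: i\in J\}$ are linearly independent. They generate an invariant pointed cone with only $N\sim\log n$ summands.

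\section{A small maximal subgroup of $\GL_d(2)$}\label{subgroup}

To attain the bound, we need a small maximal subgroup of $\GL_d(2)$ each of whose quasi-elementary subgroups fixes a nonzero vector. We obtain it from a principal series module. Cullinan and Zalesski \cite[Theorem 1.7]{cullinan-zalesski} used such modules of $\PGL_2(q)$ to find irreducible groups over $\F_2$ in which each single element has a nonzero fixed vector. Their modules are symplectic. We need a module that is not self-dual, and so we pass to $\PGL_3$.

From now on, $p$ is a sufficiently large prime with $p\equiv22\pmod{147}$. There are infinitely many such primes by Dirichlet's theorem. Thus $21$ divides $p-1$ and $49$ does not. Put
\[ M=\PGL_3(p),\qquad X=\PSL_3(p),\qquad d=(p+1)(p^2+p+1). \]
Then $[M:X]=3$, the Sylow $7$-subgroups of $M$ have order $49$, and $p^3<d<2p^3$. Let $B$ be the upper triangular subgroup of $M$, $U$ the unitriangular subgroup, and $D$ the diagonal subgroup of $X$. We identify $M/B$ with the set of the $d$ flags (incident point--line pairs) of the projective plane over $\F_p$.

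Fix a character $\chi:\F_p^*\to\Fb_2^{\,*}$ of order $7$. For $i+j+l\equiv0\pmod7$, let $\theta_{ijl}$ be the character of $B$ sending a matrix with diagonal $(a,b,c)$ to $\chi(a^ib^jc^l)$. Triples that are distinct modulo $7$ give distinct characters of $D$, because $D$ has index $3$ in the diagonal subgroup of $M$. Define
\[ \Vb=\Ind_B^M\theta_{124}. \]
This is a direct sum of lines indexed by the flags, and the stabilizer of a flag acts on its line through a group of order $7$.

\begin{lemma}\label{module}
As an $X$-module, $\Vb$ is irreducible and not self-dual. The fixed space $\Vb^U$ has dimension $6$, and $D$ acts on it by characters of order $7$. Moreover, $\Vb\cong V\otimes\Fb_2$ for a faithful $\F_2M$-module $V$.
\end{lemma}

\begin{proof}
The group $U$ has six orbits on flags, each containing one coordinate flag. Hence $\Vb^U$ is a sum of six lines, on which $D$ acts by the distinct characters $\theta_{ijl}$ with $\{i,j,l\}=\{1,2,4\}$. In characteristic different from $p$, Harish-Chandra induction does not depend on the parabolic subgroup containing a given Levi subgroup \cite{howlett-lehrer}. Therefore
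\begin{equation}\label{weyl}
\Vb\cong\Ind_B^M\theta_{ijl}\quad\text{whenever }\{i,j,l\}=\{1,2,4\}.
\end{equation}
In the module on the right, the line of the standard flag is $U$-fixed, affords $\theta_{ijl}$, and generates the module under $X$. So each of our six lines generates $\Vb$ under $X$.

A nonzero $X$-submodule contains a vector with a nonzero coordinate at the standard flag. Summing its images under $U$, which has odd order, gives a nonzero $U$-fixed vector. Being $D$-invariant, the submodule then contains one of the six lines. This proves irreducibility.

The dual of $\Vb$ is $\Ind_B^M\theta_{653}$. Its $U$-fixed space affords different characters of $D$, so $\Vb$ is not self-dual for $X$. Finally, squaring all matrix entries turns $\Vb$ into $\Ind_B^M\theta_{241}$. By \eqref{weyl}, all traces lie in $\F_2$, and so the representation can be written over $\F_2$ \cite[Theorem 9.14]{isaacs}. It is faithful because every nontrivial normal subgroup of $M$ contains $X$.
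\end{proof}

We now regard $M$ as a subgroup of $\GL(V)=\GL_d(2)$.

\begin{lemma}\label{fixed}
\begin{itemize}
\item[(a)] Every eigenspace on $\Vb$ of a nonidentity element of $M$ has dimension at most $2(d-1)/3$.
\item[(b)] Every quasi-elementary subgroup of $M$ fixes a nonzero vector of $V$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $1\ne g\in M$. From the eigenspaces of a matrix representing $g$, we see that some line of the plane contains all but at most one of its fixed points. Any other line contains at most two fixed points. Dually, $g$ fixes at most $p+2$ lines. So $g$ fixes at most $(p+1)+2(p+2)\le4p$ flags.

(a) Each cycle of $g$ on the flags contributes at most one dimension to an eigenspace. There are at most $d/2+2p\le2(d-1)/3$ cycles.

(b) Let $E=C\rtimes P$ be quasi-elementary for the prime $\ell$. We show that $E$ has at most $8p$ subgroups of order $7$. If $\ell\ne7$, it has at most one. Let $\ell=7$. As $U$ has exponent $p$, we can write $C=C_1\times\langle z\rangle$ with $|C_1|\le p$ and $z$ of order prime to $p$. The group $\langle z\rangle$ is normalized by $P$ and can be diagonalized over $\Fb_p$. A conjugacy class of $\PGL_3(\Fb_p)$ has at most six diagonal elements. So the $P$-orbit of $z$, whose size is a power of $7$, is a single point. It follows that $E$ has at most $p$ Sylow $7$-subgroups. Each has order at most $49$, and hence at most eight subgroups of order $7$.

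Consequently, at most $32p^2<d$ flags have a stabilizer in $E$ of order divisible by $7$. The stabilizer of any other flag acts trivially on the corresponding line. The sum of the $E$-orbit of a nonzero vector in that line is a nonzero element of $\Vb^E=V^E\otimes\Fb_2$.
\end{proof}

The next proof follows the usual method for overgroups of irreducible groups; compare \cite{KL} and \cite{seitz-cross}.

\begin{proposition}\label{maximal}
$M$ is a maximal subgroup of $\GL(V)$.
\end{proposition}

\begin{proof}
Let $Y$ be a maximal subgroup of $\GL(V)$ containing $M$. We apply Aschbacher's theorem \cite{aschbacher}, in which the subfield and extraspecial classes are empty over $\F_2$. It says that either $Y$ preserves a nonzero proper subspace, an extension field structure, a nondegenerate bilinear form, a tensor decomposition, or a direct sum decomposition (possibly permuting the factors or summands), or else $Y$ is almost simple.

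The first three structures are excluded by Lemma \ref{module}; for the second, note that the perfect group $X$ would act linearly over the extension field. A tensor decomposition has at most $\log d<p$ factors, so $X$ preserves each of them. One factor has dimension between $2$ and $\sqrt d<p^2-1$. By (F3), $X$ acts trivially on it, contrary to irreducibility.

Suppose that $Y$ preserves a direct sum decomposition. Then $X$ permutes the summands transitively, and their number divides $d$. So some summand is stabilized by $U$. By (F5), we may coarsen the decomposition to obtain $V=\Ind_P^XV_1$, where $P\ge UD$ is the stabilizer of a point or a line, and $\dim V_1=p+1$. The unipotent radical $R\cong\F_p^2$ of $P$ acts trivially on $V_1$, since $P$ permutes its $p^2-1$ nontrivial characters transitively. Now $U$ has three orbits on $X/P$, represented by the coordinate points or lines. For each of these, the stabilizer in $U$ maps onto a Sylow $p$-subgroup of the corresponding conjugate of $P/R$. Hence
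\[ 6=\dim V^U=3\dim V_1^U. \]
So $V_1^U$ is a two-dimensional $\F_2D$-submodule of $V^U$. This contradicts Lemma \ref{module}, as $\GL_2(2)$ has no element of order $7$.

Thus $Y$ is almost simple, with socle $S$, say. As $Y/S$ is solvable, $X\le S$. In particular, $\Vb$ is irreducible and not self-dual for $S$. Since $p$ is large, $S$ is not sporadic. We show that $S=X$.

\medskip
\noindent{\bf Case 1.} {\it $S=A_m$.} By (F3) for $X$, we have $m\ge p^2-1$, so $d<m^2/5$. By (F4), $\Vb$ is the fully deleted permutation module. This module is self-dual, a contradiction.

\medskip
\noindent{\bf Case 2.} {\it $S$ is of Lie type in characteristic $\ell\ne p$.} An exceptional group has a nontrivial projective representation of degree at most $248$ in its own characteristic. Hence, by (F3) for $X$, the group $S$ is classical of dimension $m\ge p^2-1$. If $\ell$ is odd, (F3) for $S$ gives $d\ge c_03^{m/2}$, which is false. If $\ell=2$, then $\Vb$ is a twist of the natural module by (F4). As it is not self-dual, $S$ is $\PSL_d(2^f)$ or $\PSU_d(2^f)$. Then $2^{d(d-1)/2}$ divides $|S|$, so $Y$ contains a Sylow $2$-subgroup of $\GL(V)$. By (F5), $Y$ is reducible, a contradiction.

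\medskip
\noindent{\bf Case 3.} {\it $S$ is of Lie type in characteristic $p$.} Since $d<2p^3$, (F3) shows that $S$ is $\PSL_3(p)$, $\PSU_3(p)$, or one of
\[ \PSL_2(q),\quad\PSL_4(q),\quad\PSU_4(q),\quad\PSp_4(q),\quad\PSp_6(q),\quad G_2(q), \]
where $q$ is a power of $p$. Each displayed group is the quotient of a subgroup of $\GL_7(\Fb_p)$ by a central $2$-group. The Schur multiplier of $X$ has order $3$, so $X$ would embed in $\GL_7(\Fb_p)$. However, the nontrivial irreducible $\Fb_p\SL_3(p)$-modules of dimension at most $7$ are the natural module, its symmetric square, and their duals \cite{lubeck}. The center of $\SL_3(p)$ acts nontrivially on each of them. All composition factors for $X$ would thus be trivial, making $X$ a $p$-group, which is absurd. Also $S\ne\PSU_3(p)$, because $(p^2+p+1)/3$ divides $|X|$ and is prime to $p^3(p^2-1)(p^3+1)$.

\medskip
We conclude that $S=X$, and so $M\le Y\le\Aut X=M\langle\gamma\rangle$, where $\gamma$ is the inverse transpose map. Every matrix is conjugate to its transpose, so the twist of $\Vb$ by $\gamma$ has the same Brauer character as the dual of $\Vb$. If $Y$ contained $\gamma$, this twist would be isomorphic to $\Vb$, contrary to Lemma \ref{module}. Hence $Y=M$.
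\end{proof}

\section{Cones of small Lyapunov rank induced from a vector stabilizer}

We keep the notation of Section \ref{subgroup}. Let $G=\GL(V)$, and let $H$ be the stabilizer of a nonzero vector $v\in V$, so that $[G:H]=2^d-1$. We will show that $\R[G/M]$ is induced from $H$. Two estimates are needed. The first bounds the coefficients in (F1) by a standard argument on integer linear systems.

\begin{lemma}\label{coefficients}
There are quasi-elementary subgroups $E_i$ of $M$ and integers $a_i$ such that
\begin{equation}\label{solomon}
1_M=\sum_ia_i1_{E_i}^M\qquad\text{and}\qquad\sum_i|a_i|\le2^{O(p^2\log p)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa$ be the number of conjugacy classes of $M$. The group $\GL_3(p)$ has $p^3-p$ classes, which the scalars permute with stabilizers of order at most $3$. So $\kappa\le3(p^2+p)$. Put $b=|M|^{2\kappa}=2^{O(p^2\log p)}$.

Let $F$ be the matrix with $\kappa$ rows whose columns are the distinct characters $1_E^M$ with $E$ quasi-elementary. Its entries are integers between $0$ and $|M|$. So $F$ has at most $b$ columns, and all minors of $(F\mid\mathbf 1)$ have absolute value at most $\kappa!\,|M|^\kappa\le b$. By (F1), the system $Fa=\mathbf 1$ has an integer solution.

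Delete redundant equations, and choose columns forming a nonsingular square matrix $F_0$. For each other column, Cramer's rule gives an integer vector in the kernel of $F$ with entry $\det F_0$ in that position and zeros in the other positions outside $F_0$. Subtracting multiples of these vectors, we may assume that $|a_i|\le b$ outside $F_0$. Cramer's rule then bounds each remaining $|a_i|$ by $b+b^3$. Thus $\sum_i|a_i|\le2b^4$.
\end{proof}

\begin{lemma}\label{ratio}
There is an absolute constant $c_1>0$ with the following property. If $h\in H$ is conjugate in $G$ to a nonidentity element of $M$, and $\psi$ is a nontrivial irreducible complex character of $H$, then
\[ |\psi(h)|\le2^{-c_1d}\,\psi(1). \]
\end{lemma}

\begin{proof}
Put $m=d-1$ and $V'=V/\langle v\rangle$. The map $H\to\GL(V')$ is onto, with kernel $A\cong\Hom(V',\F_2)$. Let $h'$ be the image of $h$. For $\lambda\in\Fb_2$, the cokernel of $h'-\lambda$ is a quotient of that of $h-\lambda$. By Lemma \ref{fixed}(a), all eigenspaces of $h'$ have dimension at most $2m/3$.

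Suppose first that $A$ acts nontrivially in the representation affording $\psi$. The characters of $A$ correspond to the vectors of $V'$, and $H$ is transitive on the nonzero vectors. By Clifford's theorem, the representation is a direct sum of spaces of equal dimension indexed by these vectors. The element $h$ permutes the spaces as $h'$ permutes the vectors, and only the fixed spaces contribute to the trace. So
\[ \frac{|\psi(h)|}{\psi(1)}\le\frac{2^{2m/3}-1}{2^m-1}\le2^{-m/3}. \]

Otherwise, $\psi$ is a nontrivial character of the simple group $\GL_m(2)$, and $\psi(1)\ge2^{m-1}-1$ by (F3). By the Jordan normal form, the algebra of matrices commuting with $h'$ has dimension at most $m$ times the largest dimension of an eigenspace. Thus the centralizer of $h'$ has order at most $2^{2m^2/3}$. Since $|\GL_m(2)|\ge2^{m^2-2}$, the class of $h'$ has at least $|\GL_m(2)|^{1/4}$ elements. Now (F2) gives $|\psi(h)|/\psi(1)\le(2^{m-1}-1)^{-c/4}$.
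\end{proof}

\begin{theorem}\label{upper}
For every sufficiently large prime $p\equiv22\pmod{147}$, let
\[ d=(p+1)(p^2+p+1)\qquad\text{and}\qquad n=\frac{|\GL_d(2)|}{|\PGL_3(p)|}. \]
Then there are a primitive group $G\le\Sigma_n$, isomorphic to $\GL_d(2)$, and a $G$-invariant proper polyhedral cone $Q$ in $\Rn$ with
\[ \beta(Q)=2^d-1=(1+o(1))\,2^{\sqrt{\log n}}\qquad(p\to\infty). \]
\end{theorem}

\begin{proof}
By Proposition \ref{maximal}, the simple group $G=\GL(V)$ acts faithfully and primitively on the $n$ cosets of $M$. The character of $\Rn$ is $1_M^G$.

Take $E_i$ and $a_i$ as in \eqref{solomon}. Comparing the multiplicities of the trivial character, and then the degrees, we get
\[ \sum_ia_i=1\qquad\text{and}\qquad\sum_i\frac{a_i}{|E_i|}=\frac1{|M|}. \]
By Lemma \ref{fixed}(b), each $E_i$ is conjugate in $G$ to a subgroup $E_i'$ of $H$. Define a virtual character of $H$ by
\[ \omega=\sum_ia_i1_{E_i'}^H. \]
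By induction in stages,
\begin{equation}\label{induced}
\Ind_H^G\omega=\sum_ia_i1_{E_i'}^G=\sum_ia_i1_{E_i}^G=1_M^G.
\end{equation}

\noindent{\it Claim:} $\omega$ is the character of a real $H$-module.

The trivial character has multiplicity $\sum_ia_i=1$ in $\omega$. Let $\psi$ be any other irreducible complex character. Using Frobenius reciprocity, separating the identity elements, and applying Lemma \ref{ratio}, we find that
\[
\langle\psi,\omega\rangle=\sum_i\frac{a_i}{|E_i|}\sum_{h\in E_i'}\psi(h)
\ge\psi(1)\Big(\frac1{|M|}-2^{-c_1d}\sum_i|a_i|\Big).
\]
Here $|M|<p^8$, $d>p^3$, and $\sum_i|a_i|\le2^{O(p^2\log p)}$. So the right side is positive for large $p$. By its definition, $\omega$ is an integer combination of the characters of the irreducible real $H$-modules. Distinct irreducible real modules have no complex constituent in common, so all coefficients in this combination are positive. This proves the claim.

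Let $W$ be a real module affording $\omega$. By \eqref{induced}, $\Rn\cong\Ind_H^GW$, and $\dim W=|H|/|M|>2$. Theorem \ref{characterization}(b) now provides a cone $Q$ with $\beta(Q)=[G:H]=2^d-1$.

Finally, $\log n=d^2-O(\log p)$. Hence $d-\sqrt{\log n}=O((\log p)/d)$, which tends to zero, and so $(2^d-1)/2^{\sqrt{\log n}}\to1$.
\end{proof}

Together, Theorems \ref{lower} and \ref{upper} give the following.

\begin{corollary}
For $n\ge2$, let $g(n)$ be the least Lyapunov rank greater than $1$ of a proper polyhedral cone in $\Rn$ that is invariant under some primitive subgroup of $\Sigma_n$. Then
\[ \liminf_{n\to\infty}\frac{g(n)}{2^{\sqrt{\log n}}}=1. \]
\end{corollary}

\noindent{\bf Remarks.} The lower limit cannot be replaced by a limit: by Theorem \ref{characterization}, $g(n)$ divides $n$, so $g(n)=n$ when $n$ is prime. We have not computed the constant $n_0$ in Theorem \ref{lower} or the least admissible prime in Theorem \ref{upper}.

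\end{document}
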